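\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}

\title{Exact breakdown of $\beta$-divergence learning for regression neural networks, and a guarded estimator attaining one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rRNet of Ghosh and Jana (2026) trains a regression neural network by minimizing a $\beta$-divergence. It is stated to have asymptotic breakdown point $1/2$ against response contamination that drifts to infinity. We compute this breakdown point exactly and find it to be strictly below $1/2$ whenever the output bias is unrestricted. Against arbitrary response contamination it can be zero, even for a shallow ReLU network with uniform features. We then minimize the same loss under a goodness-of-fit constraint. The resulting \emph{guarded rRNet} has breakdown point $1/2$ against all contaminating distributions and for every architecture, with an explicit bias bound at every design point. We also prove a finite-sample version that allows leverage points. Suppose that each response is contaminated at level $\epsilon$ and that an adversary then replaces a fraction $\delta$ of the observations. The predictions are destroyed on at most a fraction $2\delta/(1-2\epsilon)$ of the design, up to a factor arbitrarily close to one and a term of order $v\log n/\{n(1-2\epsilon)^2\}$, where $v$ is a pseudo-dimension. The estimator knows neither $\epsilon$, $\delta$ nor the error scale. No estimator improves the leading constant, and the order of the remainder is optimal for $\epsilon$ bounded away from zero. On clean data, the guarded rRNet coincides with the rRNet with high probability.
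\end{abstract}

\section{Introduction}\label{intro}

A regression neural network (NN) can follow a small group of observations without changing its fit elsewhere. This flexibility makes it vulnerable to contaminated training data, and bounded loss functions are a common defence. An attractive choice comes from the $\beta$-divergence, or density power divergence (DPD), of \citet{basu1998}. It estimates the regression function and the error scale together, and it approaches maximum likelihood as $\beta\downarrow0$.

The global reliability of such a method is usually measured by its asymptotic breakdown point (ABP). For the normal location--scale model, \citet{basu1998} obtained the value $\beta(1+\beta)^{-3/2}$ under point contamination. \citet{ghosh2013} obtained $1/2$ for location-type models with known scale. Lower bounds under conditions on the contaminating densities are given by \citet{roy2023} and, for fixed designs, by \citet{jana2025}. The trade-off between breakdown and efficiency for identically distributed data is studied by \citet{roy2026}. For NNs, \citet{ghosh2026} introduced the minimum DPD learner rRNet. Their Theorem 5.1 states that its ABP is $1/2$ for all $\beta\in(0,1]$, provided that the contaminating densities leave every compact set and have bounded $L^{1+\beta}$ norms.

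Other work on robust NN regression takes different routes. \citet{werner2022} adapts the regression breakdown point to feed-forward networks, and \citet{okuno2023} obtain a high functional breakdown point by combining trimming with a variation penalty. \citet{chen2023} proves contamination-robust risk bounds for test-based estimators over deep ReLU networks. \citet{li2026} study minimax $L^2$ rates under adversarial replacement for star-shaped classes of bounded diameter. To our knowledge, no earlier result determines on how much of the design a network with unrestricted weights can be driven away from the truth as the contamination approaches one half.

In this article we first show that the 50\% statement for the rRNet is incorrect, and we replace it by the exact value (Theorem \ref{THM:exact}). For Gaussian errors and a scale ratio used in the simulations of \citet{ghosh2026}, this value is below $0.32$ at $\beta=0.3$ and $\beta=0.5$. Without the restriction on the contamination, the ABP can be zero (Theorem \ref{THM:zero}). The same then holds for the absolute, Huber and Cauchy losses, so switching to one of them does not help.

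Our main contribution is a constrained version of the rRNet, for which considerably more than the original statement is true. Its ABP is $1/2$ with no condition on the contamination or the architecture. For $\beta<1$ and symmetric errors, its maximum bias has the optimal order as $\epsilon\uparrow1/2$ (Theorem \ref{THM:pop}). In a sample of size $n$ in which $k$ further observations, features included, are replaced, the number of destroyed predictions is at most
\[
(1+\zeta)\frac{2k}{1-2\epsilon}+O\!\left(\frac{v\log n}{\zeta(1-2\epsilon)^2}\right)
\]
for any $\zeta\in(0,1]$ (Theorem \ref{THM:main}). Both terms are necessary (Theorem \ref{THM:lower}). The constraint is inactive on clean data with high probability, so the efficiency of the rRNet is retained (Theorem \ref{THM:rate}).

The construction draws on several earlier ideas. Estimation through robust tests goes back to Le Cam and Birg\'e, and our criterion resembles the plausibility index of \citet{birge2006}. Comparing model and data probabilities over a class of sets is the minimum distance principle \citep{yatracos1985,donoho1988}. Local constraints on residuals appear in \citet{davies2001}, and \citet{maronna2015} optimize an efficient criterion inside a robust region. For linear models, our groups of features reduce to sets of the type used in the truncated regression depth of \citet{diakonikolas2026}. The two terms of our bound have counterparts in binary classification, namely the error $2k/n$ under nasty noise \citep{bshouty2002} and the rates under bounded label noise \citep{massart2006}. The new ingredient is the criterion \eqref{EQ:D}. It yields both terms at once for unbounded real-valued predictions, with the sharp constant and without knowledge of the scale or the contamination levels.

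Section \ref{setup} fixes the notation, and Section \ref{rrnet} analyses the breakdown of the rRNet. Section \ref{guard} introduces the guarded rRNet and gives its global robustness guarantees, while Section \ref{accuracy} treats its accuracy near the model. Section \ref{conclusion} concludes. All proofs are in Appendices \ref{APP:tools} and \ref{APP:proofs}.

\section{Regression networks and the rRNet}\label{setup}

\subsection{Model setup and notation}

Let $\mu(x,\theta)$, $\theta\in\Theta$, be the output of a network at the feature $x\in\X\subseteq\R^p$, measurable in $x$. For $\eta=(\theta,\sigma)$, let $F_{x,\eta}$ be the law of $\mu(x,\theta)+\sigma Z$, where $Z$ has a known density $f$. The true parameter is $\eta_*=(\theta_*,\sigma_*)$. We write $\mu_*=\mu(\cdot,\theta_*)$ and $\Delta_\theta=\mu(\cdot,\theta)-\mu_*$. The following assumption is in force throughout. It covers all error densities allowed by \citet{ghosh2026}.
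\begin{itemize}
\item[(A0)] The density $f$ is positive and log-concave on $\R$, with mean $0$ and variance $1$.
\end{itemize}
Such a density is continuous and unimodal, decays at least exponentially, and has a non-decreasing hazard rate \citep[see][]{saumard2014}. In particular,
\[
C_f=\sup_z\max(1,|z|)f(z)<\infty .
\]

We represent data by a measure $\nu$ of total mass $n$ on $\X\times\R$ and abbreviate $\nu(S\times\R)$ to $\nu(S)$. For a sample, $\nu$ counts the observed pairs. At the population level, $\nu=\sum_{i=1}^n\delta_{x_i}\otimes G_i$, where $G_i$ is the response distribution at the design point $x_i$. We put $\TV(G,F)=\sup_A|G(A)-F(A)|$. Suprema of random variables are assumed measurable.

\subsection{The DPD loss and its breakdown point}

Fix $0<\beta\le1$. The DPD between two densities is
\[
d_\beta(g,h)=\int\left\{h^{1+\beta}-(1+1/\beta)h^\beta g+g^{1+\beta}/\beta\right\}\ge0 .
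\]
Put $w=(f/\max f)^\beta$, $c_\beta=\int wf$ and $b=\beta c_\beta/(1+\beta)$, so that $0<b<1/2$. Up to an additive constant, the rRNet loss is a negative multiple of
\begin{equation}\label{EQ:Q}
Q(\eta)=\int q_\eta\,d\nu,\qquad
q_\eta(x,y)=\sigma^{-\beta}\left\{w\!\left(\frac{y-\mu(x,\theta)}{\sigma}\right)-b\right\}.
\end{equation}
The rRNet maximizes $Q$ over $\theta\in\Theta$ and $\sigma\ge\sigma_0$, for a fixed floor $\sigma_0\in(0,\sigma_*)$. Writing $f_{x,\eta}$ for the density of $F_{x,\eta}$, direct calculation gives
\begin{equation}\label{EQ:identity}
\int q_{\eta_*}dF_{x,\eta_*}=\frac{b}{\beta\sigma_*^\beta},\qquad
\int(q_{\eta_*}-q_\eta)\,dF_{x,\eta_*}
=\frac{\beta\,d_\beta(f_{x,\eta_*},f_{x,\eta})}{(1+\beta)(\max f)^\beta}.
\end{equation}
Our proofs use optimality only through comparison with one explicit parameter value. If a maximum is not attained, the results therefore apply to all sufficiently late terms of a maximizing sequence.

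Given design points $x_1,x_2,\ldots$ and contaminating laws $K_{i,m}$, let $(\theta_{n,m},\sigma_{n,m})$ be the value of a functional at $G_i=(1-\epsilon)F_{x_i,\eta_*}+\epsilon K_{i,m}$, $i\le n$. Its ABP against a class of sequences $\{K_{i,m}\}$ is the supremum of those $\epsilon\in[0,1/2]$ for which every sequence in the class satisfies
\begin{equation}\label{EQ:ABP}
\limsup_{n\to\infty}\limsup_{m\to\infty}\,
\max\Big\{\max_{i\le n}|\Delta_{\theta_{n,m}}(x_i)|,\ \sigma_{n,m}\Big\}<\infty .
\end{equation}
This is the definition of \citet{ghosh2026} with the predictions centred at $\mu_*$. The centring makes no difference when $\sup_i|\mu_*(x_i)|<\infty$. Their theorem concerns the following class.
\begin{itemize}
\item[(A1)] The laws $K_{i,m}$ have densities $k_{i,m}$ with $\lim_m n^{-1}\sum_{i\le n}\int k_{i,m}^{1+\beta}<\infty$ for every $n$, and $\sup_iK_{i,m}(I)\to0$ as $m\to\infty$ for every compact $I\subset\R$.
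\end{itemize}

\section{Breakdown analysis of the rRNet}\label{rrnet}

\subsection{Diverging contamination: The exact breakdown point}

We need one property of the model. It holds for the usual multilayer perceptron on a bounded design.
\begin{itemize}
\item[(NB)] The class $\{\mu(\cdot,\theta)\}$ is closed under adding constants, and $\sup_i|\mu_*(x_i)|<\infty$.
\end{itemize}
With $s_0=\sigma_0/\sigma_*$, define
\[
W(t,s)=\E\,w\!\left(\frac{Z-t}{s}\right),\qquad
H(\epsilon)=\sup_{t\in\R,\ s\ge s_0}s^{-\beta}\{(1-\epsilon)W(t,s)-b\}.
\]

\begin{theorem}\label{THM:exact}
Under (A0) and (NB), the ABP of the rRNet against the class (A1) is the unique root $\epsilon_\beta\in(b,1/2)$ of
\begin{equation}\label{EQ:root}
\epsilon-b=s_0^\beta H(\epsilon).
\end{equation}
It satisfies $\epsilon_\beta\le(b+s_0^\beta b/\beta)/(1+s_0^\beta b/\beta)$. For $\epsilon\in(\epsilon_\beta,1/2]$, one sequence in (A1) makes the predictions diverge for every $n$.
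\end{theorem}

The proof in \citet{ghosh2026} uses the claim that $n^{-1}\sum_i\int f^\beta_{x_i,\eta_m}k_{i,m}\to0$ along every sequence $\eta_m$ that breaks down. This fails when the fit moves with the outliers and keeps a small scale. As $s_0\downarrow0$, the root $\epsilon_\beta$ tends to $b$, which for normal errors is the value of \citet{basu1998}.

\begin{example}[Gaussian errors]
Here $b=\beta(1+\beta)^{-3/2}$. Several simulations of \citet{ghosh2026} use $\sigma_0=0.001$ and $\sigma_*=0.1$. For this ratio, Theorem \ref{THM:exact} gives the following bounds on the ABP.
\begin{center}
\begin{tabular}{l|ccccc}
$\beta$ & 0.1 & 0.3 & 0.5 & 0.7 & 1\\\hline
lower bound & 0.086 & 0.202 & 0.272 & 0.315 & 0.353\\
upper bound & 0.410 & 0.318 & 0.310 & 0.328 & 0.356
\end{tabular}
\end{center}
\end{example}

\subsection{Arbitrary contamination: Failure of averaged losses}

Contamination that stays close to the data is excluded by (A1), and it can be more harmful than distant outliers. Consider the shallow ReLU network with unrestricted weights,
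\begin{equation}\label{EQ:relu}
\mu(x,\theta)=\theta_0+\sum_{j=1}^K\theta_{j1}(\theta_{j2}x+\theta_{j3})_+,\qquad x\in[0,1].
\end{equation}

\begin{theorem}\label{THM:zero}
Let $f$ be symmetric, and let $x_1,x_2,\ldots$ be independent and uniform on $[0,1]$. Suppose that $\mu_*$ is of the form \eqref{EQ:relu} with $K_0$ nodes and has $K_0$ distinct kinks in $(0,1)$, where $0\le K_0<K$. Then, for almost every design, the $K$-node rRNet has ABP zero against arbitrary contaminating sequences. The same holds for the minimizers of the average squared, absolute, Huber or Cauchy loss.
\end{theorem}

The contamination tilts the response distributions slightly on a tight cluster of design points. The spare nodes follow this tilt and extrapolate it to an isolated neighbour. The resulting bias is unbounded in $n$, which violates \eqref{EQ:ABP}. An averaged loss accepts a large error at one point in return for small gains at many others, and the constraint of the next section is designed to forbid this exchange.

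\section{The guarded rRNet: Global robustness guarantees}\label{guard}

\subsection{Construction}

A \emph{test} for $\eta=(\theta,\sigma)$ is a triple $(S,A,\pi)$ built from some $\theta'\in\Theta$, $t\ge0$ and $r>0$ as follows.
\begin{itemize}
\item The \emph{group} is $S=\{x:|\mu(x,\theta)-\mu(x,\theta')|\ge t\}$.
\item The set $A(x)$ is either the band $[\mu(x,\theta')-r,\mu(x,\theta')+r]$ for all $x$, or its complement for all $x$.
\item The \emph{level} $\pi\in[0,1]$ satisfies $F_{x,\eta}(A(x))\le\pi$ for all $x\in S$.
\end{itemize}
The \emph{excess} of the test is
\[
e=\nu\{(x,y):x\in S,\ y\in A(x)\}-\pi\,\nu(S).
\]
It counts the responses in $A$ beyond the number that $\eta$ allows. The test \emph{rejects} if $e>\nu(S)/2$, that is, if these responses form a majority of the group. Define
\begin{equation}\label{EQ:D}
D(\eta)=\sup\{e:\ (S,A,\pi)\text{ is a test for $\eta$ that rejects}\},\qquad\sup\emptyset=0 .
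\end{equation}
For a tolerance $\tau\ge0$, the \emph{guarded rRNet} maximizes $Q$ over
\[
\Gamma_\tau=\Big\{\eta:\ D(\eta)\le\inf_{\eta'}D(\eta')+\tau\Big\}.
\]
We take $\tau=0$ at the population level and $\tau>0$ for samples. All results below hold with or without the floor $\sigma_0$.

For $B>1$, the \emph{broken set} of $\eta$ is
\[
\mathcal B_B(\eta)=
\begin{cases}
\{x:|\Delta_\theta(x)|\ge B\sigma_*\},&\text{if }\sigma_*/B<\sigma<B\sigma_*,\\
\X,&\text{otherwise.}
\end{cases}
\]
Thus an exploding or imploding scale counts as failure everywhere. For $\lambda\in(0,1/2)$, define $T_\lambda$ by $P(|Z|>T_\lambda)=\lambda$, and put $B_\lambda=T_\lambda(1+2C_f/\lambda)$. Since $1-\lambda\le2T_\lambda C_f$, we have $B_\lambda>1$. The next lemma shows that the tests detect the broken set.

\begin{lemma}\label{LEM:sep}
For every $\eta$ and $\lambda\in(0,1/2)$, there is a test for $\eta$ with group $S=\mathcal B_{B_\lambda}(\eta)$ and level $\lambda$ such that $F_{x,\eta_*}(A(x))\ge1-\lambda$ for all $x\in S$.
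\end{lemma}

\subsection{Breakdown point and maximum bias of the functional}

From now on $0\le\epsilon<1/2$ and $\gamma=1/2-\epsilon$. We allow total variation neighbourhoods, which contain the gross-error neighbourhoods of Section \ref{setup}.

\begin{theorem}\label{THM:pop}
Consider any architecture, any $n$ and any design, and let $\TV(G_i,F_{x_i,\eta_*})\le\epsilon$ for all $i\le n$.
\begin{itemize}
\item[(a)] We have $\eta_*\in\Gamma_0$. With $B=B_{\gamma/4}$, every $\eta\in\Gamma_0$ satisfies
\[
\max_{i\le n}|\Delta_\theta(x_i)|<B\sigma_*,\qquad\sigma_*/B<\sigma<B\sigma_* .
\]
Hence the guarded rRNet has ABP $1/2$ against arbitrary contaminating sequences.
\item[(b)] Let $\beta<1$ and $G_i=(1-\epsilon)F_{x_i,\eta_*}+\epsilon K_i$. Put $\Lambda_\beta=[2(1+\beta)/\{c_\beta(1-\beta)\}]^{1/\beta}$. Then the guarded rRNet satisfies
\[
\sigma\le\Lambda_\beta\sigma_*,\qquad
\max_{i\le n}|\Delta_\theta(x_i)|\le(1+\Lambda_\beta)T_{\gamma/4}\,\sigma_* .
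\]
\item[(c)] If $f$ is symmetric and (NB) holds, the maximum bias of every functional, over $\theta_*$ and the $K_i$, is at least $(1-o(1))T_{\gamma/4}\,\sigma_*$ as $\epsilon\uparrow1/2$.
\end{itemize}
\end{theorem}

Part (a) is the conclusion sought by \citet{ghosh2026}, without (A1) or any identifiability condition. Its bound depends only on $f$, $\epsilon$ and $\sigma_*$. Part (c) is the classical bound of \citet{huber1964}, and it shows that (b) is optimal up to a factor free of $\epsilon$. For Gaussian errors, both are of order $\sigma_*\sqrt{\log(1/\gamma)}$.

\subsection{Finite samples and leverage points}

We now combine response contamination with adversarial replacement.
\begin{itemize}
\item[(C)] The pairs $(X_i,Y_i)$, $i\le n$, are independent, with $n\ge2$. The feature $X_i$ has an arbitrary law $P_i$. The conditional law $G_{i,x}$ of $Y_i$ given $X_i=x$ satisfies $\TV(G_{i,x},F_{x,\eta_*})\le\epsilon$. An adversary inspects the sample and replaces at most $k$ pairs by arbitrary elements of $\X\times\R$.
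\item[(NV)] The class $\mathcal F$ of functions $a_1\mu(x,\theta)+a_2\mu(x,\theta')+a_3y+a_4$ of $(x,y)$, with $a_j\in\R$ and $\theta,\theta'\in\Theta$, has finite pseudo-dimension $v$.
\end{itemize}
For ReLU networks with $d$ parameters and $L$ layers, $v=O(dL\log d)$ by the bound of \citet{bartlett2019}, applied to two parallel copies of the network. No bound on the weights or the features is required.

Put $N(S)=\sum_iP_i(S)$. For a fixed design, this is the number of original design points in $S$. For identically distributed features, $N(S)/n$ is the probability that a new feature falls in $S$. For $u\ge1$, write $\omega=v\log n+u$.

\begin{theorem}\label{THM:main}
Assume (A0), (C) and (NV). Let $\zeta\in(0,1]$ and $B=B_{\zeta\gamma/8}$. With probability at least $1-e^{-u}$, every $\eta\in\Gamma_\tau$, and in particular the guarded rRNet, satisfies
\begin{equation}\label{EQ:main}
N(\mathcal B_B(\eta))\le(1+\zeta)\frac{k}{\gamma}+2\tau+\frac{C\omega}{\zeta\gamma^2},
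\end{equation}
where $C$ is a universal constant.
\end{theorem}

Suppose that $k\le\delta n$ and $\tau+v\log n=o(n)$. Then the broken fraction of the design is asymptotically at most $(1+\zeta)\,2\delta/(1-2\epsilon)$. This is below one for small $\zeta$ exactly when
\[
\epsilon+\delta<1/2 .
\]
Throughout this range the scale neither explodes nor implodes. If $\delta=0$, the broken fraction vanishes for every $\epsilon<1/2$. For a linear model with identically distributed features that give no mass to hyperplanes, diverging coefficients push the broken fraction to one. In that case \eqref{EQ:main} yields the classical 50\% breakdown point with leverage points.

\subsection{Optimality of the bound}

The following bounds apply to every estimator, whether or not its output is a network. They hold even when $\sigma_*$, $\epsilon$ and $k$ are known, the contamination is of gross-error type, and only responses are replaced.

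\begin{theorem}\label{THM:lower}
Consider the network \eqref{EQ:relu} and any $B>0$. Call a prediction at $x_i$ broken if it differs from $\mu_*(x_i)$ by at least $B\sigma_*$.
\begin{itemize}
\item[(a)] Let $k\ge1$, $\zeta\in(0,1)$ and $\ell=\min\{n,\lfloor(1-\zeta)k/\gamma\rfloor\}$. Place $\ell$ design points at $1$ and the rest at $0$. For every estimator there is an instance of (C) in which at least $\ell$ predictions are broken with probability at least $1/2-1/(\zeta^2k)$.
\item[(b)] Let $x_i=i/n$, $k=0$, $K\ge4$ and $n\ge256$. Suppose that $64\gamma^2\le\epsilon\log n$ and $K\log n\le\gamma^2\sqrt n$. For every estimator there is an instance of (C) in which the expected number of broken predictions is at least $\epsilon K\log n/(2048\gamma^2)$.
\end{itemize}
Moreover, $v<8K+4$ for this network.
\end{theorem}

By (a), the coefficient of $k$ in \eqref{EQ:main} cannot be taken below $1/\gamma$ in any high-probability bound valid for all designs. By (b), the term $v\log n/\gamma^2$ has the correct order, logarithm included, when $\epsilon$ is bounded away from zero.

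\section{Accuracy near the model}\label{accuracy}

It remains to show that the constraint does not disturb the rRNet when contamination is light. We use a smoothness condition satisfied by the Gaussian, Laplace, logistic and Gumbel densities.
\begin{itemize}
\item[(A2)] The function $(1+|z|)w'(z)$ is essentially bounded.
\end{itemize}
Since the networks are unbounded, we measure error by the truncated quantities
\[
\rho_\eta(x)=\min\left\{1,\frac{|\Delta_\theta(x)|+|\sigma-\sigma_*|}{\sigma_*}\right\},\qquad
R(\eta)=\sum_{i=1}^n\int\rho_\eta^2\,dP_i .
\]

\begin{theorem}\label{THM:rate}
Assume (A0), (A2), (C) and (NV). There are $c_0,C>0$, depending only on $f$ and $\beta$, with the following property. If $\epsilon+(k+\omega)/n\le c_0$, then both statements below hold with probability at least $1-e^{-u}$.
\begin{itemize}
\item[(a)] The rRNet satisfies $R(\eta)/n\le C\{\epsilon^2+(k+\omega)/n\}$. So does the guarded rRNet if $\tau\ge C(k+\omega)$.
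\item[(b)] If $\tau\ge C(n\epsilon^2+k+\omega)$, the rRNet and the guarded rRNet have the same solutions.
\end{itemize}
\end{theorem}

Take $\tau$ to be a sufficiently large multiple of $v\log n$, and let $v\log n/n$ be small. On clean data the two estimators then agree with probability at least $1-1/n$. This choice of $\tau$ leaves both the leading constant and the order of the remainder in \eqref{EQ:main} unchanged.

\begin{remark}
The true regression function need not be a network. Shifting the unimodal density $f$ by $t$ changes it by at most $C_f|t|$ in total variation. If the regression function is uniformly within $\alpha\sigma_*$ of some $\mu(\cdot,\theta_*)$, then Theorems \ref{THM:pop}(a), \ref{THM:main} and \ref{THM:rate} apply with $\epsilon+C_f\alpha$ in place of $\epsilon$.
\end{remark}

\section{Concluding remarks}\label{conclusion}

The DPD loss alone does not give a regression network a 50\% breakdown point. It can prefer a concentrated minority of outliers, and it can sacrifice a few design points to improve the fit elsewhere. The constraint \eqref{EQ:D} removes both weaknesses. It also leads to a sharp bound on how much of the design an adversary can destroy.

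Our guarantees concern global optimizers. Evaluating $D$ requires a search over a second network, and we do not give an efficient algorithm for this. A tractable relaxation that preserves \eqref{EQ:main} would be of practical value. Extensions to heteroscedastic and multivariate responses are also left open.

\appendix

\section{Two empirical process lemmas}\label{APP:tools}

The first lemma is a standard relative deviation bound. We need it for observations that are not identically distributed, so we include a proof by offset symmetrization \citep[cf.][]{liang2015}.

\begin{lemma}\label{LEM:dev}
Let $U_1,\ldots,U_n$ be independent, and let $\mathcal H$ be a class of functions into $[-1,1]$. Suppose that its restriction to any $2n$ points has a $1/(2n)$-net in the maximum norm of size at most $\mathcal N$. Let $\lambda\in(0,1]$, $u>0$ and $L=u+\log(3\mathcal N)$. With probability at least $1-e^{-u}$, all $h\in\mathcal H$ satisfy
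\[
\Big|\sum_i\{h(U_i)-\E h(U_i)\}\Big|\le\lambda\sum_i\E h^2(U_i)+9+5L/\lambda .
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ be one of $\mathcal H$, $-\mathcal H$ and $\{h^2:h\in\mathcal H\}$. Each has $1/n$-nets of size at most $\mathcal N$ with entries in $[-1,1]$. For $s\in(0,1]$, put
\[
M=\sup_{g\in\mathcal G}\sum_i\big[g(U_i)-\E g(U_i)-s\{g^2(U_i)+\E g^2(U_i)\}\big].
\]
Take an independent copy $(U_i')$ and independent random signs $\varsigma_i$. By Jensen's inequality and symmetry,
\[
\E e^{sM}\le\E\exp\Big(s\sup_g\sum_i\big[\varsigma_i\{g(U_i)-g(U_i')\}-s\{g^2(U_i)+g^2(U_i')\}\big]\Big).
\]
Condition on both samples. Passing to the net changes the inner sum by at most $6$. For a net element $(a_i,a_i')_{i\le n}$, we have $\E\exp\{s\sum\varsigma_i(a_i-a_i')\}\le\exp\{s^2\sum(a_i^2+a_i'^2)\}$. Hence $\E e^{sM}\le\mathcal Ne^{6s}$, and $M\le6+L/s$ with probability at least $1-e^{-u}/3$.

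Applied to the squares with $s=1/2$, and using $h^4\le h^2$, this gives
\[
\sum_i h^2(U_i)\le3\sum_i\E h^2(U_i)+12+4L .
\]
Substituting this into the bounds for $\pm\mathcal H$ with $s=\lambda/4$ proves the lemma.
\end{proof}

For a group $S$, a band or complement $A$, and $a\in[0,1]$, put
\[
g_{S,A,a}(x,y)=\1_S(x)\{\1(y\in A(x))-a\}.
\]

\begin{lemma}\label{LEM:net}
Under (NV), each of the following classes has $1/(2n)$-nets on $2n$ points with $\log\mathcal N\le Cv\log n$:
\begin{itemize}
\item[(i)] all functions $g_{S,A,a}$ and $\1_S$;
\item[(ii)] all functions $w((y-\mu(x,\theta))/\sigma)$ with $\sigma>0$;
\item[(iii)] all functions $q_\eta-q_{\eta_*}$ with $\sigma\in[1/\Lambda,\Lambda]$.
\end{itemize}
The constant $C$ is universal in (i) and (ii), and depends only on $\Lambda$ in (iii).
\end{lemma}

\begin{proof}
Since $\mathcal F=-\mathcal F$, Sauer's lemma shows that the signs of $\varphi(z_j)-u_j$, $j\le m$, form at most $(m+1)^{2v}$ patterns as $\varphi$ ranges over $\mathcal F$, for any points $z_j$ and thresholds $u_j$.

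The indicators in (i) are determined by the signs of four members of $\mathcal F$, and $a$ can be placed on a grid of size $O(n)$. For (ii), the sets $\{w\ge j/M\}$, $j=1,\ldots,M$, are intervals. The position of $(y-\mu(x,\theta))/\sigma$ relative to their at most $2M$ endpoints determines the value of $w$ to within $1/M$. This gives a $1/M$-net of size at most $(4nM+1)^{2v}$. For (iii), take $M=O(\Lambda n)$ and also place $\sigma^{-\beta}$ on a grid of size $O(\Lambda n)$.
\end{proof}

\section{Proofs of the main results}\label{APP:proofs}

After rescaling the responses and the network outputs, we may take $\sigma_*=1$. Then $\sigma_0=s_0$.

\subsection{Proof of Theorem \ref{THM:exact}}

Let $z_0$ be a mode of $f$, and write $\Phi(t,s)=s^{-\beta}\{(1-\epsilon)W(t,s)-b\}$ for $\epsilon\le1/2$. As $s\to\infty$, $W(-sz_0,s)\to1$. Since $b<1/2$, it follows that $H(\epsilon)>0$. Also $\Phi\le s^{-\beta}$, and $W(t,s)\to0$ as $|t|\to\infty$, uniformly for $s$ in compact sets. The maximizers of $\Phi$ therefore form a non-empty compact set $\mathcal M_\epsilon$.

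The function $H$ is continuous and non-increasing, with $H(b)>0$. Since $W<1$ and the supremum is attained, $s_0^\beta H(1/2)<1/2-b$. So \eqref{EQ:root} has a unique root in $(b,1/2)$. By \eqref{EQ:identity}, $H(0)=b/\beta$, and clearly $H(\epsilon)\le(1-\epsilon)H(0)$. Substitution in \eqref{EQ:root} gives the upper bound on $\epsilon_\beta$.

\smallskip\noindent\emph{The case $\epsilon<\epsilon_\beta$.} Fix $n$ and a sequence satisfying (A1). Comparison with the network $\mu_*+t$ and scale $s$, for $(t,s)\in\mathcal M_\epsilon$, shows that the fit has $Q/n\ge H(\epsilon)$. In particular $\sigma_{n,m}\le H(\epsilon)^{-1/\beta}$. Take any subsequence in $m$ along which $\sigma_{n,m}\to s$ and $\Delta_{\theta_{n,m}}(x_i)\to t_i\in[-\infty,\infty]$ for all $i\le n$.

If $t_i$ is finite, (A1) shows that the integral of $w$ against $K_{i,m}$ vanishes in the limit. The $i$th term of $Q$ then tends to $\Phi(t_i,s)\le H(\epsilon)$. If $t_i$ is infinite, the integral of $w$ against the true law vanishes. The $i$th term then has upper limit at most $s_0^{-\beta}(\epsilon-b)_+<H(\epsilon)$. The average of the terms is at least $H(\epsilon)$, so every $t_i$ is finite and $(t_i,s)\in\mathcal M_\epsilon$. This set does not depend on $n$, which proves \eqref{EQ:ABP}.

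\smallskip\noindent\emph{The case $\epsilon>\epsilon_\beta$.} Choose $h>0$ so small that
\[
H'=s_0^{-\beta}\{\epsilon\,\E w(z_0+hZ/s_0)-b\}>H(\epsilon).
\]
Let $K_{i,m}$ be the law of $\mu_*(x_i)+m+hZ$. This sequence satisfies (A1). The network $\mu_*+m-s_0z_0$ with scale $s_0$ has $Q/n\ge H'$. The same holds for the fit, so its scale is bounded. If its predictions were bounded along a subsequence in $m$, (A1) would give $\limsup Q/n\le H(\epsilon)$ along it. This is a contradiction. \qed

\subsection{Proof of Theorem \ref{THM:zero}}

Gross-error neighbourhoods increase with $\epsilon$, so it suffices to treat each rational $\epsilon\in(0,1/2]$.

\smallskip\noindent\emph{Step 1: a location family inside the neighbourhood.} Put
\[
t_0=\frac{\epsilon}{2(1-\epsilon)f(0)},\qquad g(y)=(1-\epsilon)f((|y|-t_0)_+).
\]
Then $g$ is a symmetric unimodal density, and $g(\cdot-t)\ge(1-\epsilon)f$ for $|t|\le t_0$. Each such shift is thus an $\epsilon$-contamination of $f$.

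Let $\chi$ be even, continuous, non-decreasing on $[0,\infty)$, not eventually constant, and of at most polynomial growth. By Fubini's theorem,
\[
\int\{\chi(y-t)-\chi(y)\}g(y)\,dy=\int_0^\infty\!\!\int_0^{|t|}\{g(a-s)-g(a+s)\}\,ds\,d\chi(a).
\]
The integrand is non-negative, and it is positive for $s>0$ and large $a$. Hence the left side is non-decreasing in $|t|$ and positive for $t\ne0$.

Apply this to $\chi=1-w(\cdot/\sigma)$ and the pointwise loss
\[
l(t,\sigma)=-\sigma^{-\beta}\Big\{\int w((y-t)/\sigma)g(y)\,dy-b\Big\},\qquad\sigma\ge\sigma_0 .
\]
The function $l$ is continuous, $l(0,\sigma)<0$ for large $\sigma$, and $l\ge-\sigma^{-\beta}$. So it attains its minimum $l_0<0$ at a point $(0,\sigma^\circ)$, and
\begin{equation}\label{EQ:gap}
c(\kappa)=\inf\{l(t,\sigma)-l_0:\ |t|\ge\kappa,\ \sigma\ge\sigma_0\}>0\quad\text{for every }\kappa>0 .
\end{equation}
For the four other losses, take $l(t)=\int\chi(y-t)g(y)dy$ and omit $\sigma$. Then \eqref{EQ:gap} again holds, and the rest of the proof is the same.

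\smallskip\noindent\emph{Step 2: the design.} Put
\[
J=K-K_0,\qquad\alpha=\frac{t_0}{J(2J+1)},\qquad h(z)=\alpha\sum_{j=1}^J(z-2j+1)_+ .
\]
Then $0\le h(z)\le t_0$ for $z\le2J+1$. Choose disjoint open intervals around the kinks of $\mu_*$, with closures in $(0,1)$. Inside each, choose three short intervals, and choose $\kappa\in(0,\alpha/12]$, such that no affine function is within $\kappa$ of $\mu_*$ at one point from each of the three. This is possible because a second divided difference across a kink is non-zero.

Fix an integer $r\ge1$, and put $z_r=2J+r+2$. Choose an integer
\[
M>\max_{|t|\le h(z_r)}\{l(t,\sigma^\circ)-l_0\}/c(\kappa).
\]
Use the coordinate $z=z_r-n(1-x)$. Let $\mathcal E_n$ be the event that, among $x_1,\ldots,x_n$,
\begin{itemize}
\item each window $|z-j|\le1/8$, $j=0,\ldots,2J$, contains at least $M$ points;
\item exactly one point has $z>2J+1$, and this \emph{last point} has $z\ge z_r-1$.
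\end{itemize}
By the Poisson limit of multinomial counts, $P(\mathcal E_n)$ has a positive limit. Thus $\mathcal E_n$ occurs infinitely often with positive probability. By the Hewitt--Savage zero--one law, it does so almost surely. Take such an $n$, so large that the windows lie to the right of the open intervals and each of the $3K_0$ short intervals contains at least $M$ points.

\smallskip\noindent\emph{Step 3: the fit.} The function $\mu^\circ(x)=\mu_*(x)+h(z)$ is a $K$-node network. Let $G_i$ have density $g(\cdot-\mu^\circ(x_i))$, except at the last point, where it has density $g(\cdot-\mu_*(x_i))$. These laws are admissible by Step 1. The total loss at $(\mu^\circ,\sigma^\circ)$ is less than $nl_0+Mc(\kappa)$. By \eqref{EQ:gap}, the fit $\widehat\mu$ has $|\widehat\mu-\mu^\circ|\ge\kappa$ at fewer than $M$ points other than the last. Every window and every short interval therefore contains a point where $|\widehat\mu-\mu^\circ|<\kappa$. In particular, $\widehat\mu$ has a kink in each of the $K_0$ open intervals.

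Let $a_j$ be the $z$-coordinate of such a point in window $j$, and regard $\varphi=\widehat\mu-\mu_*$ as a function of $z$. Consecutive $a_j$ are between $3/4$ and $5/4$ apart. The chord slopes of $\varphi$ and $h$ between them differ by at most $8\kappa/3\le2\alpha/9$. The function $(z-2j+1)_+$ has chord slope at most $1/6$ on $[a_{2j-2},a_{2j-1}]$ and at least $7/10$ on $[a_{2j-1},a_{2j}]$. The other summands of $h$ are affine on $[a_{2j-2},a_{2j}]$. The second chord slope of $\varphi$ thus exceeds the first by at least $\alpha(7/10-1/6-4/9)>0$. Since $\mu_*$ is affine there, $\widehat\mu$ has a kink in $(a_{2j-2},a_{2j})$ for each $j=1,\ldots,J$.

This accounts for all $K$ kinks available to $\widehat\mu$. So $\varphi$ has exactly one kink to the right of $a_{2J-2}$, and it is convex there. Its last chord slope is at least $\alpha(7/10-2/9)>\alpha/3$. At the last point, therefore, $\varphi\ge\alpha r/3-\kappa$.

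Finally, choose such sample sizes $n_r\uparrow\infty$. Form a sequence $\{K_{i,m}\}$ in which the contamination built for each $n_r$ appears for infinitely many $m$. As $\alpha$ and $\kappa$ do not depend on $r$, \eqref{EQ:ABP} fails. \qed

\subsection{Proof of Lemma \ref{LEM:sep}}

Write $T=T_\lambda$ and $B=B_\lambda$. Suppose first that $\sigma>1/B$. Take $\theta'=\theta_*$ and $A(x)=[\mu_*(x)-T,\mu_*(x)+T]$. Take $t=0$ if $\sigma\ge B$, and $t=B$ otherwise. Then $S=\mathcal B_B(\eta)$ and $F_{x,\eta_*}(A(x))=1-\lambda$. For $x\in S$ and $y\in A(x)$,
\[
f_{x,\eta}(y)\le\frac{C_f}{\max\{\sigma,|y-\mu(x,\theta)|\}}\le\frac{C_f}{B-T}.
\]
Hence $F_{x,\eta}(A(x))\le2TC_f/(B-T)=\lambda$.

If $\sigma\le1/B$, take $\theta'=\theta$ and $t=0$, and let $A(x)$ be the complement of the band of radius $T\sigma$. Then $F_{x,\eta}(A(x))=\lambda$, while $F_{x,\eta_*}(A(x))\ge1-2TC_f/B\ge1-\lambda$. \qed

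\subsection{Proof of Theorem \ref{THM:pop}}

Part (a). Every test for $\eta_*$ has $e\le\epsilon\nu(S)$, so $D(\eta_*)=0$. A rejecting test has $e>0$. Thus $\Gamma_0$ consists of those $\eta$ that no test rejects. For such an $\eta$, take the test of Lemma \ref{LEM:sep} with $\lambda=\gamma/4$. It has
\[
e\ge(1-2\lambda-\epsilon)\nu(S)=(1/2+\gamma/2)\nu(S).
\]
Since it does not reject, $\nu(S)=0$. This is the claim.

Part (b). As $\eta_*\in\Gamma_0$, the guarded fit satisfies
\[
\sigma^{-\beta}\ge Q(\eta)/n\ge Q(\eta_*)/n\ge c_\beta/2-b=\Lambda_\beta^{-\beta}.
\]
Let $T=T_{\gamma/4}$, and take $\theta'=\theta_*$, $t=(1+\Lambda_\beta)T$ and the band of radius $T$. On $S$, all points of the band are at distance at least $T\sigma$ from $\mu(x,\theta)$. We therefore have a test of level $\gamma/4$ whose band has true probability $1-\gamma/4$. As in (a), $\nu(S)=0$.

Part (c). Define $z_\epsilon$ by $P(Z\le z_\epsilon)=1/\{2(1-\epsilon)\}$. The function
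\[
(1-\epsilon)\max\{f(y-z_\epsilon),f(y+z_\epsilon)\}
\]
is a density, and it is an $\epsilon$-contamination of both shifts. The regression functions $\mu_*\pm z_\epsilon$ can thus generate the same $G_i$, and the bias at one of them is at least $z_\epsilon$. Now $P(Z>z_\epsilon)\le2\gamma=16P(Z>T_{\gamma/4})$, and the hazard rate is at least $2f(0)$ on $[0,\infty)$. Hence $z_\epsilon\ge T_{\gamma/4}-(\log16)/\{2f(0)\}$. Since $T_{\gamma/4}\to\infty$, the claim follows. \qed

\subsection{Proof of Theorem \ref{THM:main}}\label{APP:main}

Let $\lambda\in(0,1/16]$ and $\Omega=C\omega/\lambda$, with $C$ a large universal constant. Let $g$ be $g_{S,A,a}$ or $\1_S$. Then $g^2\le\1_S$. The range of $g$ lies in an interval of length one, so replacing one pair changes $\int g\,d\nu$ by at most one. By Lemmas \ref{LEM:dev} and \ref{LEM:net}(i), with probability at least $1-e^{-u}$,
\begin{equation}\label{EQ:event}
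\Big|\int g\,d\nu-\sum_i\E g(X_i,Y_i)\Big|\le k+\lambda N(S)+\Omega
\end{equation}
for all such $g$. We work on this event. The choice $g=\1_S$ gives $N(S)\le2\{\nu(S)+k+\Omega\}$. Put $k'=(1+2\lambda)k+2\Omega$.

\smallskip\noindent\emph{Step 1: an upper bound on $D$.} Let $\epsilon'\ge0$ satisfy $1-2\epsilon'-4\lambda>0$. Suppose that a parameter $\eta$ and a function $\xi\ge0$ satisfy
\[
G_{i,x}(I)\le F_{x,\eta}(I)+\epsilon'+\xi(x)
\]
for all $i$ and $x$, and every $I$ that is an interval or the complement of one. Put $\Xi=\sum_i\int\xi\,dP_i$.

A rejecting test for $\eta$ has $\nu(S)<2e$. It also has $\pi<1/2$, because $e\le(1-\pi)\nu(S)$. Applying \eqref{EQ:event} with $a=\pi+\epsilon'\le1$ gives
\[
e-\epsilon'\nu(S)\le\Xi+k+\lambda N(S)+\Omega\le\Xi+k'+2\lambda\nu(S).
\]
Using $\nu(S)<2e$, we obtain
\begin{equation}\label{EQ:Dbound}
D(\eta)\le\frac{\Xi+k'}{1-2\epsilon'-4\lambda}.
\end{equation}
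Now take $\lambda=\zeta\gamma/8$ and put $\gamma'=\gamma-3\lambda$. For $\eta_*$ we may take $\epsilon'=\epsilon$ and $\xi=0$, so $D(\eta_*)\le k'/(2\gamma')$.

\smallskip\noindent\emph{Step 2: the broken set.} Let $\eta\in\Gamma_\tau$, and take the test of Lemma \ref{LEM:sep}. On $S=\mathcal B_B(\eta)$ we have $G_{i,x}(A(x))\ge1/2+\gamma-\lambda$. Applying \eqref{EQ:event} with $a=1/2+\lambda$ and with $a=\lambda$ gives
\[
e-\nu(S)/2\ge\gamma'N(S)-k',\qquad e\ge(1/2+\gamma')N(S)-k' .
\]
If the test does not reject, the first inequality gives $N(S)\le k'/\gamma'$. If it rejects, then $e\le D(\eta)\le D(\eta_*)+\tau$, and the second gives
\[
(1/2+\gamma')N(S)\le k'+\frac{k'}{2\gamma'}+\tau=(1/2+\gamma')\frac{k'}{\gamma'}+\tau .
\]
In both cases $N(S)\le k'/\gamma'+2\tau$. Finally, $\gamma'\ge5\gamma/8$, $\Omega=8C\omega/(\zeta\gamma)$, and
\[
\frac{1+2\lambda}{\gamma'}\le\frac{1+\zeta/8}{\gamma(1-3\zeta/8)}\le\frac{1+\zeta}{\gamma}.
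\]
This proves \eqref{EQ:main}. \qed

\subsection{Proof of Theorem \ref{THM:lower}}

Let $F_0$ and $F_1$ be the laws of $Z$ and $2B+Z$, and put $M_s=(1-s)F_0+sF_1$. We use networks that take only the values $0$ and $2B$ on the design. The response laws at such points are $M_\epsilon$ and $M_{1-\epsilon}$, respectively. Both are gross-error contaminations of level $\epsilon$. No prediction is at distance less than $B$ from both values.

Part (a). Consider $\mu_*=0$ and $\mu_*(x)=2Bx_+$. In either case the response law at $x=1$ is within total variation $\gamma$ of $M_{1/2}$. By maximal coupling, the adversary can turn these $\ell$ responses into independent draws from $M_{1/2}$, changing each independently with probability at most $\gamma$. By Chebyshev's inequality, more than $k$ changes are needed with probability at most $1/(\zeta^2k)$. In that event the adversary does nothing. The fully transformed sample has the same law under both hypotheses. Under one of them, the prediction at $x=1$ computed from it is broken with probability at least $1/2$. The claim follows.

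Part (b). Put $J=\lfloor K/4\rfloor\ge K/8$ and $\ell=\lfloor\epsilon\log n/(64\gamma^2)\rfloor\ge\epsilon\log n/(128\gamma^2)$. Since $J\ell\le\sqrt n/512$, the design contains $J$ disjoint blocks, each made of $\lceil\sqrt n\rceil$ cells of $\ell$ consecutive points. Choose one cell in each block, uniformly and independently. Let $\mu_*$ equal $2B$ on the chosen cells and $0$ at all other design points. Four nodes per block suffice for this.

By the data processing inequality, the Kullback--Leibler divergence between $M_\epsilon$ and $M_{1-\epsilon}$, in either order, is at most
\[
2\gamma\log\{(1-\epsilon)/\epsilon\}\le4\gamma^2/\epsilon .
\]
Two choices within a block differ at $2\ell$ points, so their divergence is at most $(\log n)/8$. The other blocks are independent of this choice. Fano's inequality states that, for $m$ equally likely hypotheses with pairwise divergences at most $\kappa$, every decoder errs with probability at least $1-(\kappa+\log2)/\log m$. Here this is at least $1/2$, because $n\ge256$.

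If fewer than $\ell$ predictions in a block are broken, then rounding them to $\{0,2B\}$ and taking the nearest pattern in Hamming distance recovers the chosen cell. Each block therefore has at least $\ell$ broken predictions with probability at least $1/2$. The expected total, averaged over the choice of cells, is at least $J\ell/2\ge\epsilon K\log n/(2048\gamma^2)$.

To bound $v$, take $4(2K+1)$ points $(x,y)$ with any thresholds. Sort them by $x$ and split them into $2K+1$ consecutive blocks of four. The affine functions of $(x,y)$ form a three-dimensional space, so on each block they fail to produce some pattern. A member of $\mathcal F$ has at most $2K$ kinks in $x$ and is thus affine on some block. It cannot produce the union of the missing patterns. Hence $v<8K+4$. \qed

\subsection{Proof of Theorem \ref{THM:rate}}

We apply Lemma \ref{LEM:dev} three times, each with $u+\log3$ in place of $u$. All constants depend only on $f$ and $\beta$. Consider any $\eta$ with $Q(\eta)\ge Q(\eta_*)$.

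\smallskip\noindent\emph{Step 1: the scale.} Apply Lemmas \ref{LEM:dev} and \ref{LEM:net}(ii) with $\lambda=\sqrt{\omega/n}$. If $c_0$ is small enough, then for all $\theta$ and $\sigma$,
\[
\frac1n\Big|\int w\Big(\frac{y-\mu(x,\theta)}{\sigma}\Big)d\nu-\sum_i\int W(\Delta_\theta,\sigma)\,dP_i\Big|
\le\epsilon+\frac kn+C\sqrt{\frac\omega n}\le\frac b2 .
\]
Hence $\sigma^{-\beta}\ge Q(\eta)/n\ge Q(\eta_*)/n\ge b/\beta-b/2\ge b/2$. Since $Q(\eta)>0$, we also have $b/2<\sup_tW(t,\sigma)\le\sigma C_f\int w$. Thus $\sigma\in[1/\Lambda,\Lambda]$ for a constant $\Lambda\ge2$.

\smallskip\noindent\emph{Step 2: pointwise bounds.} For $\sigma$ in this range, $q_\eta(x,y)$ is bounded and Lipschitz in $(\mu(x,\theta),\sigma)$, uniformly in $y$, by (A2). The same holds for the distribution function of $F_{x,\eta}$, because $C_f<\infty$. For some $C_1\ge1$ and all intervals $I$, therefore,
\begin{equation}\label{EQ:lip}
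|q_\eta(x,y)-q_{\eta_*}(x,y)|\le C_1\rho_\eta(x),\qquad
|F_{x,\eta}(I)-F_{x,\eta_*}(I)|\le C_1\rho_\eta(x).
\end{equation}
We claim that, for some $c_1>0$,
\begin{equation}\label{EQ:curv}
\int(q_{\eta_*}-q_\eta)\,dF_{x,\eta_*}\ge c_1\rho_\eta^2(x).
\end{equation}
Let $f_{t,\sigma}$ be the density of $t+\sigma Z$. By Taylor's formula, the integrand of $d_\beta(f,f_{t,\sigma})$ equals $\frac12(1+\beta)\widetilde f^{\,\beta-1}(f-f_{t,\sigma})^2$ for an intermediate value $\widetilde f\le\Lambda C_f$. Since $\beta\le1$, by \eqref{EQ:identity} it suffices to bound $\|f-f_{t,\sigma}\|_2$ below by a positive multiple of $\min\{1,|t|+|\sigma-1|\}$.

Let $\psi$ be smooth, compactly supported and equal to one near zero. Put $\varphi_j(y)=y^j\psi(y/M)$ for $j=1,2$. The Jacobian of $(t,\sigma)\mapsto(\E\varphi_j(t+\sigma Z))_{j=1,2}$ at $(0,1)$ tends to $\mathrm{diag}(1,2)$ as $M\to\infty$. Fix $M$ for which it is invertible. The Cauchy--Schwarz inequality then gives the required bound near $(0,1)$. Elsewhere, $\|f-f_{t,\sigma}\|_2$ is continuous and positive. Its lower limit as $|t|\to\infty$ is at least $\|f\|_2$, uniformly in $\sigma\in[1/\Lambda,\Lambda]$. This proves \eqref{EQ:curv}.

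\smallskip\noindent\emph{Step 3: the error bound.} Let $h=q_\eta-q_{\eta_*}$. By (C), \eqref{EQ:lip} and \eqref{EQ:curv},
\[
\int h\,dG_{i,x}\le-c_1\rho_\eta^2+2\epsilon C_1\rho_\eta\le-\frac{c_1}{2}\rho_\eta^2+\frac{2C_1^2\epsilon^2}{c_1}.
\]
Apply Lemmas \ref{LEM:dev} and \ref{LEM:net}(iii) to the functions $h/C_1$, with $\lambda=\min\{1,c_1/(4C_1)\}$. Allowing for the $k$ replacements, we get
\[
0\le\int h\,d\nu\le-\frac{c_1}{4}R(\eta)+\frac{2C_1^2n\epsilon^2}{c_1}+2C_1k+C\omega .
\]
Hence $R(\eta)\le C(n\epsilon^2+k+\omega)$.

\smallskip\noindent\emph{Step 4: the constraint.} We may assume $c_0\le1/8$. Work on the event \eqref{EQ:event} with $\lambda=1/16$. By \eqref{EQ:lip} and the inequality $C_1\rho_\eta\le1/8+2C_1^2\rho_\eta^2$, Step 1 of Appendix \ref{APP:main} applies with $\epsilon'=1/4$ and $\xi=2C_1^2\rho_\eta^2$. So \eqref{EQ:Dbound} gives
\[
D(\eta)\le C\{R(\eta)+k+\omega\}.
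\]
Since $D\ge0$, any parameter with $D\le\tau$ belongs to $\Gamma_\tau$. As $R(\eta_*)=0$, the condition on $\tau$ in (a) puts $\eta_*$ in $\Gamma_\tau$. The guarded fit then has $Q\ge Q(\eta_*)$, as does the rRNet, and (a) follows from Step 3. The condition in (b) puts the whole set $\{\eta:Q(\eta)\ge Q(\eta_*)\}$ inside $\Gamma_\tau$. The constrained and unconstrained maximizers therefore coincide. \qed

\end{document}
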